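# Analytic equality constraints without complemented kernels

Claude

*Autonomous unpublished manuscript*

An equality constraint in a Banach space can be eliminated by a local change of variables when its derivative is surjective and has a complemented kernel. The spaces, real or complex, in which the second hypothesis may be dropped for all analytic constraints, with an analytic change of variables, are determined. Up to isomorphism, they are the Hilbert spaces and the spaces $\ell_1(\Gamma)$. In every other space, some polynomial constraint of degree at most six, with surjective derivative, has no chart of class $C^6$. In a superreflexive space, such a constraint exists for each prescribed surjective derivative whose kernel is not complemented. The main step is to show that every finite-dimensional real normed space is, almost isometrically, a complemented subspace of a projective tensor product of six Euclidean spaces.

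## 1. Introduction

Craven [7] obtained sufficient Fritz John conditions for problems with a nonconvex equality constraint $h(x)=0$, by parametrizing the solutions near a point $a$ by the kernel of $h'(a)$. He assumed that $h'(a)$ is surjective, and that its kernel is the range of a continuous projection. His closing remark notes that these hypotheses are not necessary. Surjectivity alone gives the tangent space, by Lyusternik's theorem (see [11]). An and Neeb [1] have shown that no projection is needed to make the solution set a manifold, provided that local parametrizations are given. Raeburn [18] has solved holomorphic equations depending on finitely many parameters, also without a projection. These results leave open when the parametrizations exist.

For analytic constraints, the spaces in which surjectivity alone gives an analytic parametrization are now shown to be, up to isomorphism, the Hilbert spaces and the spaces $\ell_1(\Gamma)$ (Theorem 3). In a superreflexive space, such as $L_p$ with $1<p<\infty$, Craven's projection is the exact condition on the derivative (Theorem 2). The exceptional behaviour of $\ell_1(\Gamma)$ does not extend to $C^\infty$ constraints (Theorem 4).

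The difficult spaces are those very close to Hilbert space. They are also the spaces left undecided in the dichotomy of Castillo and Plichko [5] for a related linear problem. They are treated here by Theorem 1, on tensor products of six Euclidean spaces. That theorem implies that the projective tensor product of six copies of $\ell_2$ has no finite cotype. The product of two copies has cotype 2 [19]. Briët, Naor and Regev [4] proved failure of cotype for three factors $\ell_{p_i}$ with $\sum 1/p_i\le1$, a condition which three Hilbert factors do not satisfy. The case of three Hilbert factors is not settled here.

## 2. Preliminaries

Let $X$ and $Z$ be Banach spaces, both real or both complex. Derivatives and polynomials refer to that scalar field, and all operators and polynomials are continuous. The dual of $X$ is $X'$, and the transpose of an operator $C$ is $C^T$.

A *constraint on $X$* is a differentiable map $h$, from a neighbourhood of $0\in X$ into some Banach space $Z$, with $h(0)=0$. It is *regular* if $C=h'(0)$ is surjective. Set $K=C^{-1}(0)$. A *chart* for $h$ is a homeomorphism $\varphi$ of a neighbourhood of $0$ in $K$ onto a neighbourhood of $0$ in $h^{-1}(0)$, such that $\varphi(0)=0$ and $\varphi'(0)\zeta=\zeta$ for all $\zeta\in K$. Its class of smoothness is its class as a map into $X$. If $h$ is regular and $K$ is complemented, the implicit function theorem gives a chart of class $C^k$, $C^\infty$ or analytic, whenever $h$ is of that class.

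A space is *B-convex* if it does not contain the spaces $\ell_1^n$ uniformly. Superreflexive spaces are reflexive and B-convex. The following known results will be required.

**THEOREM 0.** *Let $X$ be a real or complex Banach space.*

(i) ([10, 17]; see [8, Chapter 19].) *If $X$ is B-convex, there is a constant $c$ such that, for each infinite-dimensional subspace $K$ and each $n$, there are operators $I:\ell_2^n\to K$ and $\Pi:X\to\ell_2^n$, of norms at most $c$, with $\Pi I=1$.*

(ii) ([8, Chapter 13].) *If $X$ is not B-convex, then each closed subspace of finite codimension in $X'$ contains almost isometric copies of every $\ell_1^n$.*

(iii) ([15].) *If the finite-dimensional subspaces of $X$ are uniformly complemented, then $X$ is isomorphic to a Hilbert space.*

(iv) ([16, 2].) *An infinite-dimensional complemented subspace of $\ell_\infty(\Gamma)$ contains a copy of $c_0$. If $X'$ contains a copy of $c_0$, then $X$ contains a complemented copy of $\ell_1$.*

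(v) ([16, 14].) *A complemented subspace of $\ell_1(\Gamma)$ is isomorphic to some $\ell_1(\Gamma_0)$.*

Given a surjective operator $C:X\to Z$, a *lifting* of a $Z$-valued map $q$ is a map $\tilde q$ with $C\tilde q=q$. A lifting of an operator, or of a homogeneous polynomial, is required to be of the same kind.

**LEMMA 1.** *Let $C:X\to Z$ be a surjective operator with kernel $K$. Let $q$ range over the Banach space of homogeneous polynomials $X\to Z$ of degree $d$.*

(i) *If $d\ge2$ and $C-q$ has a $C^d$ chart, then $q|K$ has a lifting.*

(ii) *If $q|K$ has a lifting for every $q$ of degree $2$, then $T|K$ has a lifting for every operator $T:X\to Z$.*

(iii) *For each $d\geq 1$, either those $q$ for which $q|K$ has a lifting form a meagre set, or there is a constant $c$ such that every $q|K$ has a lifting of norm at most $c\|q\|$.*

Proof. For (i), $C\varphi(\zeta)=q(\varphi(\zeta))=q(\zeta)+O(\|\zeta\|^{d+1})$. Hence the term of degree $d$ in the Taylor expansion of $\varphi$ is a lifting.

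For (ii), assume $K\neq\{0\}$, and choose $e\in K$ and $t\in X'$ with $t(e)=1$. Let $B$ be the symmetric bilinear map of a lifting of $x\mapsto t(x)Tx$ on $K$. Then $x\mapsto 2B(x,e)-t(x)B(e,e)$ lifts $T|K$.

For (iii), the pairs $(q,\tilde q)$ with $C\tilde q=q|K$ form a Banach space. Apply the open mapping theorem to $(q,\tilde q)\mapsto q$.

## 3. Tensor products of Euclidean spaces

In this section all spaces are real and finite-dimensional. Tensor products carry the projective norm, so that the unit ball of $E\otimes F$ is the convex hull of the products of unit vectors. Call $F$ a *$\lambda$-retract* of $E$ if there are operators $J:F\to E$ and $P:E\to F$ with $PJ=1$ and $\|P\|\|J\|\le\lambda$. Then $F\otimes G$ is a $\lambda$-retract of $E\otimes G$, for each $G$. Denote by $\mathcal T_n$ the tensor product of six copies of $\ell_2^n$.

**THEOREM 1.** *For each $\lambda>1$, every finite-dimensional real normed space is a $\lambda$-retract of some $\mathcal T_n$.*

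REMARK. The proof borrows several devices from cryptography. Lemma 2 combines two unbiased bases, as in Wiesner [20], with the random sign functions of Chor and Goldreich [6]. Lemma 3 is a linear form of a reduction of Brassard, Crépeau and Robert [3]. The system in Lemma 4 follows the method of Ishai, Kushilevitz, Ostrovsky and Sahai [12]. The plan of passing from one special space to all spaces is suggested by Kilian [13]. No result from these papers is assumed.

Let $\mathcal U$ be the class of spaces which, for each $\lambda>1$, are $\lambda$-retracts of some $\mathcal T_n$. A space belongs to $\mathcal U$ if, for each $\lambda>1$, it is a $\lambda$-retract of a member of $\mathcal U$.

**LEMMA 2.** *If $E\in\mathcal U$, then $\ell_\infty^3\otimes E\in\mathcal U$.*

Proof. It suffices to take $E=\mathcal T_n$, with $n$ fixed. Let $m$ be a large power of $2$, and set $N=m^4$. The symbol $o(1)$ refers to $m\to\infty$, uniformly in all other choices. A Hadamard matrix gives two orthonormal bases $(e^1_x)$ and $(e^2_x)$ of $\mathbf R^N$ with $|\langle e^1_x,e^2_y\rangle|=m^{-2}$ for all $x,y$.

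Set $\Delta=\{p\in\mathbf R^N:\|p\|_1\le1,\ \|p\|_\infty\le1/m\}$. There is a function $\sigma:\{1,\dots,N\}^3\to\{\pm1\}$ such that

$$\Big|\sum_x\sigma(x)p_1(x_1)p_2(x_2)p_3(x_3)\Big|\le m^{-1/4}\tag{1}$$

whenever two of the $p_s$ lie in $\Delta$ and the third has $\|p_s\|_1\le1$. Indeed, it is enough to consider extreme points. The set $\Delta$ has at most $(2N)^m$ of these, each with $m$ nonzero entries $\pm1/m$. For independent random signs $\sigma(x)$, Hoeffding's inequality bounds the probability of any failure by $6N(2N)^{2m}\exp(-m^{3/2}/2)$, which tends to zero. By (1), the mean $\bar\sigma$ of $\sigma$ is $o(1)$.

For $i=1,2$ and a triple $x$, let $D^i_x$ be the orthogonal projection of the Euclidean space $\mathbf R^{N^3}$ onto the span of $e^i_{x_1}\otimes e^i_{x_2}\otimes e^i_{x_3}$. Set

$$W_0=1,\qquad W_i=\sum_x\sigma(x)D^i_x\quad(i=1,2).$$

The number $N^{-3}\operatorname{tr}(W_iW_j)$ is $1$ if $i=j$, and is $\bar\sigma$ or $\bar\sigma^2$ otherwise. Identify the vector space $\mathcal T_N$ with the operators on $\mathbf R^{N^3}$, by

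$$u_1\otimes v_1\otimes u_2\otimes v_2\otimes u_3\otimes v_3\mapsto u_1v_1^T\otimes u_2v_2^T\otimes u_3v_3^T .$$

As a vector space, $\mathcal T_{Nn}$ is $\mathcal T_N\otimes\mathcal T_n$, and its norm satisfies $\|W\otimes t\|\le\|W\|_{\mathcal T_N}\|t\|$.

Set $b_0=(1,0,0)$, $b_1=(0,1,1)$, $b_2=(0,1,-1)$. The vertices of the unit ball of $\ell_\infty^3$ are $\pm(b_0\pm b_i)$, $i=1,2$. Define $J:\ell_\infty^3\otimes\mathcal T_n\to\mathcal T_{Nn}$, and $P$ in the opposite direction, by

$$J(b_i\otimes t)=N^{-3}W_i\otimes t,\qquad P(W\otimes t)=\sum_{i=0}^2\operatorname{tr}(W_iW)\,b_i\otimes t .$$

Then $PJ=1+o(1)$. Since $W_0\pm W_i=\sum_x(1\pm\sigma(x))D^i_x$, also $\|J\|\le1+|\bar\sigma|$. It remains to prove that $\|P\|\le1+o(1)$, for then $J$ and $(PJ)^{-1}P$ give the result.

Let $\tau=u_1\otimes v_1\otimes\dots\otimes u_3\otimes v_3\in\mathcal T_{Nn}$, where now the $u_s,v_s$ are $N\times n$ matrices of Euclidean norm $1$. For a symmetric operator $W$ on $\mathbf R^{N^3}$, set

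$$L(W)=(u_1\otimes u_2\otimes u_3)^TW(v_1\otimes v_2\otimes v_3)\in\mathcal T_n .$$

Then $P\tau=\sum_ib_i\otimes L(W_i)$, and $\|L(W)\|$ is at most $n^6$ times the operator norm of $W$. The matrices $\rho_s=\frac12(u_su_s^T+v_sv_s^T)$ and $\rho=\rho_1\otimes\rho_2\otimes\rho_3$ are positive semidefinite, with trace $1$. For an orthogonal projection $A$ on $\mathbf R^N$, the norm of $u_s^TAv_s$ in $\ell_2^n\otimes\ell_2^n$ is at most $\|Au_s\|\|Av_s\|\le\operatorname{tr}(\rho_sA)$. Therefore

$$\|L(W)\|\le\operatorname{tr}(\rho W)\tag{2}$$

whenever $W$ is a sum of tensor products of three orthogonal projections.

For each $i\in\{1,2\}$ and each $s$, select $m$ indices $y$ for which $\langle\rho_se^i_y,e^i_y\rangle$ is largest. At an unselected index, this number is at most $1/m$. Let $A^i_s$ project onto the span of the selected $e^i_y$, and let $A^0_s$ project onto the orthogonal complement of both spans. The Gram matrix of the $2m$ selected vectors differs from the identity by at most $1/m$ in operator norm. Hence $A^0_s+A^1_s+A^2_s=1+o(1)$.

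Let $E_i^\pm$ be the sum of those $D^i_x$ for which $\sigma(x)=\pm1$ and at least two coordinates of $x$ are selected for the basis $e^i$. Up to $o(1)$, the operator $E_i^++E_i^-$ is the sum of the products $A_1^{\alpha_1}\otimes A_2^{\alpha_2}\otimes A_3^{\alpha_3}$ over those $\alpha\in\{0,1,2\}^3$ in which $i$ is repeated. Let $E_0$ be the sum of these products over those $\alpha$ in which neither $1$ nor $2$ is repeated. No triple repeats both $1$ and $2$. So, in operator norm,

$$E_0+E_1^++E_1^-+E_2^++E_2^-=1+o(1).\tag{3}$$

The operator $W_i-E_i^++E_i^-$ is the sum of $\sigma(x)D^i_x$ over the triples with at least two unselected coordinates. These triples form four product sets. Each coordinate of $L(W_i-E_i^++E_i^-)$ is thus a sum of four expressions as in (1), with $|p_s(y)|\le\langle\rho_se^i_y,e^i_y\rangle$, and with at least two of the $p_s$ in $\Delta$. So this tensor is $o(1)$. With (3), this gives

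$$P\tau=b_0\otimes L(E_0)+\sum_{i=1}^2\big[(b_0+b_i)\otimes L(E_i^+)+(b_0-b_i)\otimes L(E_i^-)\big]+o(1).$$

By (2) and (3), $\|P\tau\|\le1+o(1)$.

**LEMMA 3.** *Every tensor product of finitely many spaces $\ell_\infty^k$ belongs to $\mathcal U$.*

Proof. By Lemma 2, starting from $\mathcal T_1=\mathbf R$, all tensor powers of $\ell_\infty^3$ belong to $\mathcal U$. It therefore suffices to show that $\ell_\infty^{k+1}$ is a $1$-retract of $\ell_\infty^k\otimes\ell_\infty^3$. Set

$$Jz=\tfrac12\sum_{s=\pm1}(z_1,\dots,z_{k-1},s)\otimes(1,sz_k,sz_{k+1}),$$

$$P(x\otimes y)=(x_1y_1,\dots,x_{k-1}y_1,x_ky_2,x_ky_3).$$

The terms odd in $s$ cancel, so $J$ is linear. Both maps take unit ball into unit ball, and $PJ=1$.

**LEMMA 4.** *Let $F$ be $\mathbf R^k$, normed so that its unit ball $B$ is a polytope with rational vertices in $[-1,1]^k$. Then there are a space $E=\ell_\infty^p\otimes\ell_\infty^p$, a proper face $G$ of its unit ball, a point $c\in G$, and operators $J_0:F\to E$ and $P_0:E\to F$, such that*

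$$c+J_0(B)\subset G,\qquad P_0(G)\subset B,\qquad P_0J_0=1 .$$

Proof. Let $V$ be the additive group of $k\times l$ matrices over the field of two elements. Define $\pi:V\to\mathbf R^k$ by $\pi(w)_j=l^{-1}\sum_t(-1)^{w_{jt}}$. Choose $l$ so that each vertex of $B$ is a value of $\pi$. List the elements of $\pi^{-1}(B)$ as $w(i)$, where $i$ runs through a cyclic group $\mathbf Z_M$.

Consider the variables

$$Y_1=(i_1,R_1,r_1),\quad Y_2=(i_2,R_2,r_2),\quad Y_3=(i_3,s_1,s_2),\quad Y_{jt}\ \ (j\le k,\ t\le l).$$

Here $i_\nu\in\mathbf Z_M$; $R_\nu$ is any function $\mathbf Z_M\to V$; $r_\nu,s_\nu\in V$; and $Y_{jt}$ is a pair of bits. Impose the following relations, each of which involves only two variables:

- $R_1(i)+R_2(i)=w(i_1+i_2+i)$ for all $i\in\mathbf Z_M$;
- $s_\nu=R_\nu(i_3)+r_\nu$, for $\nu=1,2$;
- bit $\nu$ of $Y_{jt}$ equals $(r_\nu)_{jt}$, for $\nu=1,2$.

The solutions are freely parametrized by $i_1,i_2,i_3,R_1,r_1,r_2$. The *word* of a solution is

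$$w(i_1+i_2+i_3)=s_1+s_2+r_1+r_2.\tag{4}$$

Its entry $(j,t)$ is a function of $Y_3$ and $Y_{jt}$.

Fix $i$, and choose uniformly a solution with $i_1+i_2+i_3=i$. Then each of the four lists

$$(i_1,i_2,R_1,r_1,r_2),\quad(i_1,i_3,R_1,r_1,s_2),\quad(i_2,i_3,R_2,r_2,s_1),\quad(i_3,s_1,s_2,r_1)$$

is uniformly distributed. Without reference to $i$, the first list determines all variables except $Y_3$, the second determines $(Y_1,Y_3)$, and the third determines $(Y_2,Y_3)$. By (4), the fourth list and the bit $w(i)_{jt}$ determine $(Y_3,Y_{jt})$. Hence the joint distribution of any two variables depends on $i$ through at most one entry of $w(i)$.

Given $z\in B$, choose a random vertex of $B$ with mean $z$. Next choose $w(i)$ uniformly among the matrices which $\pi$ maps to that vertex, and then choose a solution as above. The mean of $(-1)^{w(i)_{jt}}$ is $z_j$. So the joint distribution of any two variables is an affine function of $z$.

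Index the coordinates of $\ell_\infty^p$ by $0$ and by the pairs $(Y,y)$, where $Y$ is a variable and $y$ one of its possible values. Represent a solution by the sign vector $x$ with $x_0=1$, and with $x_{Yy}=1$ exactly when $Y=y$. The unit ball of $E$ is the convex hull of the products of two sign vectors. Its points with all diagonal entries equal to $1$ form a proper face, spanned by the products $x\otimes x$ with $x_0=1$. On these products, every polynomial in $x$ of degree at most two is a linear function of $x\otimes x$.

Set $\beta_{Yy}=(1+x_{Yy})/2$, and consider

$$\sum_Y\Big(\sum_y\beta_{Yy}-1\Big)^2+\sum\beta_{Yy}\beta_{Y'y'},$$

where the last sum is over the pairs of values which violate a relation. This polynomial is nonnegative on sign vectors, and, when $x_0=1$, it vanishes exactly at those representing solutions. The convex hull $G$ of the corresponding $x\otimes x$ is thus a face of a proper face, and so a proper face, of the unit ball.

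If $x$ represents a solution with word $w$, then each $(-1)^{w_{jt}}$ is a quadratic function of $\beta$. So there is an operator $P_0$ with $P_0(x\otimes x)=\pi(w)\in B$ for all solutions. For the random solution associated to $z$, the mean of $x\otimes x$ lies in $G$ and is affine in $z$; write it as $c+J_0z$. Then $P_0(c+J_0z)=z$ for all $z\in B$, and so $P_0J_0=1$.

Proof of Theorem 1. By approximation of the norm, it suffices to treat a space $F$ as in Lemma 4. Choose $\theta\in E'$, of norm $1$, such that $G$ is the part of the unit ball on which $\theta=1$. Since $P_0(\pm G)\subset B$, and the unit ball of $E$ has finitely many vertices, there is a constant $\Lambda$ such that

$$\|P_0x\|\le1+\Lambda(1-|\theta(x)|)\tag{5}$$

at every vertex $x$. The space $E^{\otimes n}\otimes\ell_\infty^n$ belongs to $\mathcal U$, by Lemma 3. Define a map $J$ of $F$ into it, and a map $P$ back, by

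$$Jz=2^{-n}\sum_{\varepsilon\in\{\pm1\}^n}(c+\varepsilon_1J_0z)\otimes\dots\otimes(c+\varepsilon_nJ_0z)\otimes\varepsilon,$$

$$P(x_1\otimes\dots\otimes x_n\otimes y)=\frac1n\sum_{j=1}^ny_j\Big(\prod_{i\ne j}\theta(x_i)\Big)P_0x_j .$$

On expanding, $Jz=\sum_jc\otimes\dots\otimes J_0z\otimes\dots\otimes c\otimes e_j$, with $J_0z$ in place $j$. So $J$ is linear, and $PJ=1$. Since $c\pm J_0(B)\subset G$, $\|J\|\le1$. For numbers $t_i\in[0,1]$,

$$\sum_j(1-t_j)\prod_{i\ne j}t_i\le1,$$

since the sum is the probability that exactly one of $n$ independent trials fails. With (5), this gives $\|P\|\le1+\Lambda/n$. As $n$ is arbitrary, $F\in\mathcal U$.

## 4. Polynomial equality constraints

The spaces are again real or complex, and of any dimension.

**THEOREM 2.** *Let $X$ be B-convex, and let $C:X\to Z$ be a surjective operator with kernel $K$. If $C^T$ has no continuous linear left inverse, then the homogeneous polynomials $q:X\to Z$ of degree six, for which $C-q$ has a $C^6$ chart, form a meagre set.*

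*In particular, if $X$ is superreflexive, then $C-q$ has a $C^6$ chart for every homogeneous $q$ of degree six if and only if $K$ is complemented.*

Proof. Suppose that the set is not meagre. A left inverse of $C^T$ will be constructed. It may be assumed that $K$ is infinite-dimensional, since otherwise $K$ is complemented. By Lemma 1, every $q|K$ has a lifting of norm at most a constant times $\|q\|$.

Let $F\subset Z$ be finite-dimensional. Theorem 1 gives real-linear maps $J:F\to\mathcal T_n$ and $P:\mathcal T_n\to F$, with $PJ=1$, $\|J\|\le1$ and $\|P\|\le2$. In the complex case, extend the six-linear map defined by $P$ to $(\mathbf C^n)^6$; its norm is multiplied by at most $8$. Theorem 0 (i), in dimension $6n$, gives operators $I_s:\ell_2^n\to K$ and $\Pi_s:X\to\ell_2^n$, for $1\le s\le6$, of norms at most $c$, with $\Pi_sI_t=\delta_{st}1$. Set

$$q(x)=P(\Pi_1x\otimes\dots\otimes\Pi_6x).$$

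Then $\|q\|$ is bounded independently of $F$. Let $Q$ be the symmetric six-linear map of a lifting of $q|K$, chosen as above. Define a real-linear map $\tilde P:\mathcal T_n\to X$ by

$$\tilde P(u_1\otimes\dots\otimes u_6)=6!\,Q(I_1u_1,\dots,I_6u_6).$$

By polarization, $C\tilde P=P$, and $\|\tilde P\|$ is bounded independently of $F$. Hence the maps $A_F=\tilde PJ:F\to X$ are uniformly bounded, and $CA_Fz=z$ for $z\in F$. In the complex case, replace $A_Fz$ by $\frac12(A_Fz-iA_F(iz))$, which is complex-linear and has the same properties.

Take an ultrafilter refining the order filter on the finite-dimensional subspaces of $Z$, and set $(\Lambda x')(z)=\lim_Fx'(A_Fz)$. Then $\Lambda:X'\to Z'$ is an operator, and $\Lambda C^T=1$.

If $X$ is superreflexive, then $X$ and $Z$ are reflexive. So $\Lambda^T$ is a right inverse of $C$, and $K$ is complemented. The converse is the implicit function theorem.

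## 5. Analytic equality constraints

**THEOREM 3.** *For a real or complex Banach space $X$, the following are equivalent:*

(a) *every regular analytic constraint on $X$ has an analytic chart;*

(b) *every regular polynomial constraint on $X$, of degree at most six, has a $C^6$ chart;*

(c) *$X$ is isomorphic to a Hilbert space, or to $\ell_1(\Gamma)$ for some set $\Gamma$.*

The spaces which are not B-convex are treated by the next lemma. Its first two steps adapt, in dual form, an argument of the kind used in [5].

**LEMMA 5.** *Suppose that $X$ is not B-convex, and that $T|K$ has a lifting to $X$, for every closed subspace $K$ and every operator $T:X\to X/K$. Then $X$ is isomorphic to some $\ell_1(\Gamma)$.*

Proof. *Step 1. There is a constant $\lambda$ such that, for all $N$ and all subspaces $G\subset\ell_\infty^N$, each operator $T:X\to\ell_\infty^N/G$ has a lifting to $\ell_\infty^N$ of norm at most $\lambda\|T\|$.*

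Suppose not. Then no such constant exists for the restrictions of these operators to a given closed subspace $L$ of finite codimension, since on a finite-dimensional complement of $L$ they lift with a fixed bound. By compactness, each failure on $L$ already occurs on a finite-dimensional subspace of $L$.

Set $L_0=X$ and $D_0=\{0\}$. For $n=1,2,\dots$, make the following choices in turn.

- Choose $T_n:X\to\ell_\infty^{N_n}/G_n$, of norm $1$, and a finite-dimensional $E_n\subset L_{n-1}$, such that $T_n|E_n$ has no lifting of norm at most $n$.
- Choose $\pi_n:X\to\ell_\infty^{N_n}$, of norm at most $1$ and vanishing on $D_{n-1}+E_n$, such that each $y$ has a preimage of norm at most $2\|y\|$. This is possible by Theorem 0 (ii), applied to the annihilator of $D_{n-1}+E_n$.
- Set $K_n=\pi_n^{-1}(G_n)$ and $L_n=L_{n-1}\cap K_n$. Choose a finite-dimensional $D_n\supset D_{n-1}+E_n$ such that each $x\in X$ is congruent, modulo $L_n$, to an element of $D_n$ of norm at most $2\|x\|$.

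Then $K=\bigcap_nK_n$ contains every $E_n$, and $\pi_n$ induces an operator $\bar\pi_n:X/K\to\ell_\infty^{N_n}/G_n$.

An element $y$ of the latter space has a preimage in $X$ of norm at most $2\|y\|$. Subtracting an element of $D_{n-1}$ gives a preimage in $L_{n-1}$, of norm at most $6\|y\|$. Changing this modulo $L_n$ gives a preimage in $D_n\cap L_{n-1}\subset\bigcap_{j\ne n}K_j$, of norm at most $12\|y\|$. Since $\bar\pi_n$ is injective on $(\bigcap_{j\ne n}K_j)/K$, it has a linear right inverse $\sigma_n$ with $\|\sigma_n\|\le12$.

By Lemma 1 (iii), the operators $\sigma_nT_n|K$ have uniformly bounded liftings to $X$. Composing these with $\pi_n$ gives uniformly bounded liftings of $T_n|E_n$, a contradiction.

*Step 2. The space $X$ contains a complemented copy of $\ell_1$, and embeds in a space $L_1(\mu)$.*

Step 1 holds, with constant $2\lambda$, for any finite-dimensional space $Y$ in place of $\ell_\infty^N$. For $Y$ embeds $2$-isomorphically in some $\ell_\infty^N$; and if $G\subset Y$, then a lifting to $\ell_\infty^N$ of an operator into $Y/G$ takes its values in $Y$.

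Embed $X'$ isometrically in a space $\ell_\infty(\Omega)$, and let $A\subset\ell_\infty(\Omega)$ be finite-dimensional. Lift the evaluation map $X\to(A\cap X')'$ to $A'$, and transpose. The result is an operator $A\to X'$, of norm at most $2\lambda$, which fixes $A\cap X'$. A pointwise weak \* limit of these operators, along an ultrafilter refining the order filter, projects $\ell_\infty(\Omega)$ onto $X'$. The first assertion now follows from Theorem 0 (iv). The second follows since $X''$ embeds in $\ell_\infty(\Omega)'$, which is a space $L_1(\mu)$ by Kakutani's representation theorem.

*Step 3. If $\Gamma$ is infinite, and $X$ contains a complemented copy of $\ell_1(\Gamma)$, then each operator $T$ from $X$ into a Banach space $Z$ of density at most $|\Gamma|$ factors through $\ell_1(\Gamma)$.*

Here $X$ is isomorphic to $X\oplus\ell_1(\Gamma)$. Choose a surjective operator $Q:\ell_1(\Gamma)\to Z$, and apply the hypothesis to the surjection $(x,y)\mapsto Qy$ and the operator $(x,y)\mapsto Tx$. The kernel of the surjection contains $X\oplus\{0\}$, so $T$ lifts through $Q$.

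*Step 4. If $\kappa$ is the density of $X$, then $X$ contains a complemented copy of $\ell_1(\kappa)$.*

By Step 2, assume that $\kappa$ is uncountable and that $X\subset L_1(\mu)$. Each separable subspace of $L_1(\mu)$ lies in the separable range of a projection, namely a conditional expectation on a $\sigma$-finite set. Applying Step 3 to this projection shows that each separable subspace of $X$ embeds in $\ell_1$.

Let $\mathcal B$ be a band of $L_1(\mu)$ generated by fewer than $\kappa$ functions. It is claimed that the band projection onto $\mathcal B$ is not bounded below on $X$. Otherwise $\mathcal B$ contains a copy $X_1$ of $X$. The unit ball of $X_1$ has a $\frac12$-separated subset of cardinality $\kappa$, whereas $\mathcal B$ is the closure of a union of fewer than $\kappa$ intervals $\{f:|f|\le g\}$. So, for each $n$, that ball contains a $\frac12$-separated sequence within distance $1/n$ of a single interval. Intervals are weakly compact. Hence every subsequence $(x_i)$ of this sequence admits a finite combination with

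$$\sum|a_i|=1,\qquad\Big\|\sum a_ix_i\Big\|<2/n .$$

All these sequences lie in one separable subspace of $X_1$, which embeds in $\ell_1$. But a bounded $\delta$-separated sequence in $\ell_1$ has a subsequence satisfying $\|\sum a_ix_i\|\ge(\delta/4)\sum|a_i|$; to obtain it, pass to a coordinatewise limit, and then to almost disjointly supported differences from that limit. For large $n$ this is a contradiction, which proves the claim.

By transfinite induction, choose unit vectors $x_\alpha\in X$, for $\alpha<\kappa$, such that the component of $x_\alpha$ in the band generated by its predecessors has norm less than $\frac14$. The remaining components $y_\alpha$ are disjoint. The operator

$$\Theta f=\Big(\int f\,\overline{\operatorname{sgn}y_\alpha}\,d\mu\Big)_{\alpha<\kappa}$$

maps $L_1(\mu)$ into $\ell_1(\kappa)$ with norm at most $1$, and $\|\Theta x_\alpha-e_\alpha\|\le\frac12$. Its composition with $e_\alpha\mapsto x_\alpha$ is therefore invertible, which proves Step 4.

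By Steps 3 and 4, the identity of $X$ factors through $\ell_1(\kappa)$. The lemma follows from Theorem 0 (v).

Proof of Theorem 3. Clearly (a) implies (b).

Assume (b). If $X$ is not B-convex, then (c) follows from Lemmas 1 and 5. Let $X$ be B-convex. By Theorem 2, applied to $X\to X/K$, the annihilator of each closed subspace $K$ is complemented in $X'$. So there is a continuous linear extension map $K'\to X'$. Hence operators from $K$ into finite-dimensional spaces extend to $X$, with a bound depending only on $K$. It is known that this forces $X$ to be isomorphic to a Hilbert space (see [9]); the argument is as follows.

If not, Theorem 0 (iii) applies in each closed subspace of finite codimension. It gives finite-dimensional subspaces $E_n$, onto which every projection from $X$ has norm greater than $n$. They may be chosen successively so that all $E_j$ with $j>n$ are annihilated by a finite set of unit functionals which norms $E_1+\dots+E_n$ within a factor $2$. If $K$ is their closed span, then the coordinate projections $K\to E_n$ have norms at most $4$. Extending these to $X$ gives a contradiction. Thus (c) holds.

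Assume (c). In a Hilbert space every kernel is complemented, so let $X=\ell_1(\Gamma)$. The standard lifting of multilinear maps on this space applies. Write

$$h(x)=Cx+\sum_{d\ge2}h_d[x]^d,$$

where $h_d$ is $d$-linear and $\|h_d\|\le M^d$. There is a constant $c$ such that each $z\in Z$ has a preimage under $C$ of norm at most $c\|z\|$. Choose such a preimage for each value of $h_d$ on a $d$-tuple of unit coordinate vectors. These choices define a $d$-linear map $H_d:X^d\to X$, with $CH_d=h_d$ and $\|H_d\|\le cM^d$. Hence

$$H(x)=x+\sum_{d\ge2}H_d[x]^d$$

is analytic near $0$, with $H'(0)=1$ and $h=C\circ H$. The restriction to $K$ of the local inverse of $H$ is an analytic chart. This proves (a).

REMARKS. Up to isomorphism, the only separable infinite-dimensional spaces satisfying (a) are thus $\ell_1$ and $\ell_2$. It is not decided here whether the degree six can be lowered. Nor is it asserted that the constraints obtained from Theorem 2 lack charts of class below $C^6$.

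In the real space $\ell_1(\Gamma)$, the method of [7, Section 4] now applies to every regular analytic constraint. Consider

$$\text{minimize }\{f(x):-g(x)\in S,\ h(x)=0\},$$

where $S$ is a closed convex cone with nonempty interior, and $f,g$ are Fréchet differentiable at the feasible point $0$. Suppose that

$$rf'(0)+vg'(0)+wC=0,\qquad vg(0)=0,$$

where $r\ge0$, $v$ belongs to the dual cone of $S$, and $r,v,w$ are not all zero. If $f\circ\varphi$ is pseudoconvex at $0$, and $g\circ\varphi$ is strictly $S$-convex at $0$, then $0$ is a local minimum. For a better feasible point $\varphi(\zeta)$ would give $f'(0)\zeta<0$ and $-g(0)-g'(0)\zeta\in\operatorname{int}S$. Since $C\zeta=0$, this forces $r=0$ and $v=0$, and then $w=0$ because $C$ is surjective.

Pseudoconvexity is required here of $f\circ\varphi$. It is not enough to require it of $f$, as is done in [7, Theorem 4]; consider $f=x_2$, $g=x_1^2-1$, $h=x_2+x_1^2$ on $\mathbf R^2$.

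## 6. Nonanalytic equality constraints

In this section the spaces are real.

**THEOREM 4.** *If $\Gamma$ is infinite, then some regular $C^\infty$ constraint on $\ell_1(\Gamma)$ has no $C^\infty$ chart.*

REMARK. With Theorem 3, it follows that only the isomorphs of Hilbert spaces remain, if "analytic" is replaced by "$C^\infty$" throughout (a).

Proof. Let $Z$ be the space of continuous functions on $\{\pm1\}^{\mathbf N}$, and let $Q:\ell_1\to Z$ be a surjective operator of norm $1$. By Borel's theorem, there is $\psi\in C^\infty(\mathbf R)$, with $\psi(0)=\psi'(0)=0$, whose Taylor series at $0$ has radius of convergence zero. Define a $C^\infty$ map $r:\ell_1\to Z$ by $r(x)(\xi)=\psi(\sum\xi_ix_i)$. On $\ell_1\oplus\ell_1\oplus\ell_1(\Gamma)$, which is isomorphic to $\ell_1(\Gamma)$, set $h(x,y,w)=Qy-r(x)$.

Suppose that $h$ has a $C^\infty$ chart, and restrict it to the first summand, which lies in $K$. Its first component is then a local diffeomorphism of $\ell_1$. Inverting this gives a $C^\infty$ map $R$ into $\ell_1$, with $QR=r$ near $0$. Choose $\rho,M>0$ so that $\|R(x)\|\le M$ and $\|R''(x)\|\le M$ for $\|x\|\le\rho$.

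Fix $d$. For each $d$-element set $S\subset\mathbf N$, write $\xi_S=\prod_{i\in S}\xi_i$, and let $R_S\in\ell_1$ be the value of $R^{(d)}(0)$ on $(e_i)_{i\in S}$. Then $(QR_S)(\xi)=\psi^{(d)}(0)\xi_S$. For each $n$-element set $A\subset\mathbf N$, with $n\geq d$, set

$$m(A)=\sum_j\max_{S\subset A}|R_S(j)|,\qquad m_n=\sup_Am(A).$$

It will be shown that

$$|\psi^{(d)}(0)|\binom nd\le m_n,\qquad\limsup_{n\to\infty}n^{-d}m_n\le M\rho^{-d}.\tag{6}$$

These give $|\psi^{(d)}(0)|\le M\rho^{-d}d!$ for every $d$, contrary to the choice of $\psi$.

For the first inequality, let $S$ range over the $d$-element subsets of $\{1,\dots,N\}$. Let $\Sigma_L(j)$ be the sum of the $L$ largest numbers $|R_S(j)|$. For each $\xi$, applying $Q$ and evaluating at $\xi$ gives $\|\sum_S\xi_SR_S\|\ge|\psi^{(d)}(0)|\binom Nd$. Averaging over $\xi$, and using the orthonormality of the $\xi_S$,

$$|\psi^{(d)}(0)|\binom Nd\le\sum_j\Big(\sum_SR_S(j)^2\Big)^{1/2}\le\sum_j\Sigma_L(j)+L^{-1/2}\binom Nd\|R^{(d)}(0)\| .$$

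A uniformly chosen $n$-element set $A\subset\{1,\dots,N\}$ contains a given $S$ with probability $\binom nd/\binom Nd$. Conditionally on this, it contains another given set $S'$ with probability at most $n/(N-d)$. Counting only the events on which $A$ contains exactly one of the $L$ sets contributing to $\Sigma_L(j)$ gives

$$m_n\ge\Big(1-\frac{Ln}{N-d}\Big)\binom nd\binom Nd^{-1}\sum_j\Sigma_L(j).$$

Now let $N\to\infty$, and then $L\to\infty$.

For the second inequality, choose disjointly supported $\theta_S$ in the unit ball of $\ell_\infty$, for $S\subset A$, such that $\sum_S\theta_S(R_S)=m(A)$. For uniform independent signs $\xi_i$, set $x_\xi=n^{-1}\sum_{i\in A}\xi_ie_i$, and

$$\Phi(t)=\mathbf E\sum_S\xi_S\,\theta_S\big(R(tx_\xi)\big)\qquad(0\le t\le\rho).$$

Since $\|\sum_S\xi_S\theta_S\|\le1$, $|\Phi(\rho)|\le M$. By Taylor's formula, $\Phi(t)=t^dn^{-d}m(A)+O(t^{d+1})$ as $t\to0$, uniformly in $n$ and $A$.

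Given $\xi$, let $\eta_i$ be independent signs with means $(t/\rho)\xi_i$. Then $\eta$ is uniformly distributed, and $\mathbf E(\xi_S\mid\eta)=(t/\rho)^d\eta_S$. Replace the coordinates of $\rho x_\eta$ by their conditional means, one at a time. Each replacement changes $\mathbf E(R(\rho x_\eta)\mid\xi)$ by at most $M\rho^2/(2n^2)$, and the final value is $R(tx_\xi)$. Consequently

$$|\Phi(t)-(t/\rho)^d\Phi(\rho)|\le M\rho^2/(2n).$$

Hence $n^{-d}m_n\le M\rho^{-d}+O(t)+M\rho^2/(2nt^d)$. Letting $n\to\infty$, and then $t\to0$, completes the proof of (6).
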